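# ON THE CONVERSE OF THE MINIMUM DISCRIMINATION INFORMATION THEOREM FOR GIVEN MARGINALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum discrimination information theorem gives a sufficient condition for a $\varphi$-divergence projection of a probability measure $R$ on a class with given, possibly overlapping, marginals: its density is represented by integrable potentials. We determine when this condition is always necessary. Let $\varphi$ be strictly convex and differentiable, and let at least two marginals be prescribed, none containing another. Consider all problems in which $R$ is equivalent to a product measure and some feasible $R$-density is bounded away from $0$ and $\infty$. The condition is necessary in all these problems if and only if $\varphi'(\infty)<\infty$ and the system of marginals is decomposable. So on decomposable systems the converse, which fails for the Kullback-Leibler distance, holds for the Hellinger and the reversed Kullback-Leibler distance. If $\varphi'(\infty)<\infty$ and the system is not decomposable, the projections can be almost entirely singular to $R$. For the two last-named distances this happens even when $R$ is uniform on a cube. It does not happen in these problems if $R$ is a product measure and $\varphi'$ approaches its limit slowly enough.

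AMS subject classification: 62B10, 60E05, 49N15.
Key words and phrases: Minimum discrimination information, $\varphi$-divergences, overlapping marginals, decomposable systems, singular projections.

## 1. Introduction

Let $X=\prod_{i=1}^nX_i$ be a product of standard Borel spaces. Let $\mathcal T$ be a system of $k\ge2$ sets with union $\{1,\dots,n\}$, none containing another. We write $x_T$ for the projection of $x$ on $X_T=\prod_{i\in T}X_i$ and $P_T$ for the corresponding marginal of $P$. For $Q,R\in M^1(X)$, the set of probability measures on $X$, put

$$(1)\qquad \begin{aligned}M&=\{P\in M^1(X);\ P_T=Q_T,\ T\in\mathcal T\},\qquad M(R)=\{P\in M;\ P\ll R\},\\ F&=\Big\{\sum_{T\in\mathcal T}f_T(x_T);\ f_T\text{ real valued and }Q_T\text{-integrable}\Big\}.\end{aligned}$$

Throughout, $\varphi:(0,\infty)\to\mathbb R$ is strictly convex and differentiable, $\varphi(0)=\varphi(0+)$, $c_0=\varphi'(0+)$ and $c=\varphi'(\infty)$. With the Lebesgue decomposition $P=\frac{dP}{dR}R+P_s$ and $\infty\cdot0=0$, the $\varphi$-divergence is

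$$(2)\qquad J_\varphi(P|R)=\int\varphi\Big(\frac{dP}{dR}\Big)dR+c\,P_s(X).$$

A *projection* of $R$ on a set is a minimizer of (2) in that set.

Define $\Gamma=(\varphi')^{-1}$ on $(c_0,c)$ and $\Gamma=0$ on $(-\infty,c_0]$. For $s<c$ and $u\ge0$,

$$(3)\qquad \varphi(u)-su\ge\varphi(\Gamma(s))-s\Gamma(s),\quad\text{with equality only for }u=\Gamma(s).$$

Integration of (3) shows that $P^*\in M(R)$ is a projection on $M(R)$ if

$$(4)\qquad \frac{dP^*}{dR}=\Gamma(f)\ [R]\quad\text{for some }f\in F\text{ with }f<c\ [R].$$

For $c_0=-\infty$ this means $\varphi'(dP^*/dR)\in F$. It is the minimum discrimination information theorem, due to Kullback [10] for $\varphi(u)=u\ln u$ and given for general $\varphi$ by Rüschendorf [14], Theorem 5.

The necessary conditions in Csiszár [5] and in [14] involve the $L^1(P^*)$-closure of $F$. Remark 2 of [14] points out that $F$ need not be closed, so that the passage to integrable potentials $f_T$ in [5] has a gap. Later work has mainly given up integrability. For the Kullback-Leibler distance and two marginals, measurable potentials exist under absolute continuity, but they need not be integrable; see Rüschendorf and Thomsen [15], [16] and the account in [13].

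We keep $F$ and ask instead: *for which distances and which systems of marginals is (4) itself necessary?* To exclude obstructions coming from zeros of $R$ or from barely feasible marginals, call $(R,Q)$ *admissible* if $R$ is equivalent to a product of probability measures, $Q\ll R$, and $dQ/dR$ is bounded away from $0$ and $\infty$. Statements about all admissible pairs refer to all choices of the spaces $X_i$. The system $\mathcal T$ is *decomposable* if it has an ordering $T_1,\dots,T_k$ in which each $T_j\cap(T_1\cup\dots\cup T_{j-1})$, $j\ge2$, lies in a single $T_i$ with $i<j$. Our answer (Theorem 9) is:

$$(5)\qquad \text{(4) is necessary for all admissible pairs}\iff c<\infty\text{ and }\mathcal T\text{ is decomposable}.$$

For $c<\infty$ decomposability also decides whether the projections on $M$ and on $M(R)$ always agree. On decomposable systems they exist and agree for every admissible pair (Theorem 7). On every other system there are admissible pairs whose projections on $M$ have singular mass as close to $1$ as we please, and which have no projection on $M(R)$ (Theorem 10). If $c_0=-\infty$ and $\varphi'$ tends to $c$ at a polynomial rate, $R$ can be taken uniform on a cube. Some condition on the rate is needed here, as we deduce from the hypergraph removal lemma (Theorem 11).

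For finitely many moment constraints, singular parts of minimizers were studied by Borwein and Lewis [3]. Cattiaux and Gamboa [4] treat absolutely continuous measures with two given marginals. Terjék and González-Sánchez [18] allow $c<\infty$ in regularized transport with two marginals on compact spaces, a Lipschitz cost and $R=Q_1\otimes Q_2$. They obtain potentials, and they exclude a singular part under an additional condition. Larsson, Ramdas and Ruf [11] construct, for $\varphi=-\ln$ and arbitrary constraints, a generalized projection which may have mass less than one. For overlapping marginals and a linear cost, Gladkov, Kolesnikov and Zimin [6] give sufficient conditions for dual attainment and a counterexample with three pairwise marginals. To our knowledge, neither (5) nor the corresponding characterization of absolute continuity has been considered before.

## 2. Systems of marginals and optimization on cones

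We begin with the properties which separate decomposable systems from the others. The first is the construction of Vorob'ev [19] and Kellerer [7].

**Lemma 1.** Let $\mathcal T$ be decomposable and let $\sigma$ be a finite signed measure with $\sigma_T\ge0$ for $T\in\mathcal T$. Then there is a measure $\nu\ge0$ with $\nu_T=\sigma_T$ for $T\in\mathcal T$. If $\sigma\ll\lambda$ for a product probability measure $\lambda$, one can take $\nu\ll\lambda$.

*Proof.* Put $\nu^1=\sigma_{T_1}$ and $S_j=T_j\cap(T_1\cup\dots\cup T_{j-1})$. Suppose that $\nu^{j-1}$ on $X_{T_1\cup\dots\cup T_{j-1}}$ has the marginals $\sigma_{T_i}$, $i<j$. Since $S_j$ lies in one of these $T_i$, its $S_j$-marginal is $\sigma_{S_j}$. Disintegrate $\sigma_{T_j}=\sigma_{S_j}\otimes\kappa_j$ and put $\nu^j=\nu^{j-1}\otimes\kappa_j$. Then $\nu=\nu^k$ has the required marginals. If $\sigma\ll\lambda$, the kernels $\kappa_j$ can be given by conditional densities. □

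Call a linear subspace $K\subset\mathbb R^n$ *full* if $x\mapsto x_T$ maps $K$ onto $\mathbb R^T$ for each $T\in\mathcal T$. The forms in the next lemma are familiar from the theory of sparse positive semidefinite matrices [1]. The use of $(x_1+x_2+x_3)^2$ to force a measure on a surface by its pairwise marginals occurs in [6], Remark 2.10.

**Lemma 2.** If $\mathcal T$ is not decomposable, there is a positive semidefinite quadratic form $A\ne0$ on $\mathbb R^n$ with full kernel, each of whose monomials involves only variables from a single $T\in\mathcal T$.

*Proof.* Join $i$ and $j$ if they lie in a common $T$. By [2], Theorem 3.4, $\mathcal T$ is decomposable iff every complete set of this graph lies in some $T$ and there is no chordless cycle of length $m\ge4$.

If a complete set $U$ lies in no $T$, take $A(x)=(\sum_{i\in U}x_i)^2$. Its kernel is full, since a coordinate in $U\setminus T$ can always be adjusted.

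If $1,\dots,m$ is a chordless cycle with $m\ge4$, put $\vartheta=\pi/m$ and

$$A(x)=2\cos\vartheta\sum_{j=1}^mx_j^2-2\sum_{j=1}^{m-1}x_jx_{j+1}+2x_mx_1 .$$

On the first $m$ coordinates the matrix of $A$ has eigenvectors $(e^{\mathrm ij(2l+1)\vartheta})_j$ with eigenvalues $2\cos\vartheta-2\cos(2l+1)\vartheta\ge0$, $0\le l<m$. So $A$ has rank $m-2$. Its kernel consists of the vectors with $x_j=a\cos j\vartheta+b\sin j\vartheta$ for $j\le m$, the other coordinates being free. Each $T$ meets the cycle in at most two vertices, which are then adjacent. Their values can be prescribed, because the corresponding determinant is $\pm\sin\vartheta\ne0$. □

In the following lemma $|\cdot|$ is the maximum norm.

**Lemma 3.** Let $K$ be full and $C=\{x\in\mathbb Z^n;\ \operatorname{dist}(x,K)\le1\}$.

a) For $T\in\mathcal T$ there is a map $s_T:\mathbb Z^n\to\mathbb Z^n$ with $s_T(x)_T=x_T$, $s_T(x)+\{0,1\}^n\subset C$ and $|s_T(x)|\le\text{const}\,|x|$.

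b) A function $f=\sum_Tf_T(x_T)$ on $\mathbb Z^n$ which vanishes on $C$ vanishes everywhere.

c) For each $z\in\mathbb Z^n$ there is a signed measure $\rho_z$, with finite support in $C$, which has the same $\mathcal T$-marginals as the point mass $\delta_z$.

*Proof.* a) Apply a linear right inverse of $K\to\mathbb R^T$ to $x_T$ and round all coordinates down.

b) Let $\Delta_S$ be the product of the forward differences in the coordinates $i\in S$. If $f\ne0$, choose a maximal $S$ with $\Delta_Sf\ne0$. Then $S\subset T$ for some $T$, since otherwise $\Delta_S$ annihilates each summand. By maximality $\Delta_Sf$ depends only on $x_S$. Hence $\Delta_Sf(x)=\Delta_Sf(s_T(x))=0$ for all $x$, a contradiction.

c) By b), each linear functional which annihilates the vectors $(\delta_{x_T})_{T\in\mathcal T}$, $x\in C$, also annihilates $(\delta_{z_T})_{T\in\mathcal T}$. So the latter is a finite linear combination of the former. □

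Next let $\lambda$ be a product probability measure and let $\mathcal S$ consist of all subsets of members of $\mathcal T$. For a finite signed measure $\sigma$ with $\sigma_T\ll\lambda_T$, $T\in\mathcal T$, define

$$(6)\qquad \|\sigma\|_*=\max_T\Big\|\frac{d\sigma_T}{d\lambda_T}\Big\|_\infty,\qquad \Pi\sigma=\sum_{S\in\mathcal S}\sum_{V\subset S}(-1)^{|S\setminus V|}\frac{d\sigma_V}{d\lambda_V}.$$

This is Hoeffding's decomposition. The inner sum has integral zero in each variable $x_i$, $i\in S$, so by Möbius inversion $(\Pi\sigma)\lambda$ has the same $\mathcal T$-marginals as $\sigma$. Furthermore $\|\Pi\sigma\|_\infty\le3^n\|\sigma\|_*$, and $\Pi(f\lambda)=f$ whenever $f=\sum f_T$ with $f_T\in L^1(\lambda_T)$.

**Lemma 4.** If $\|1_N\lambda\|_*\le\frac12\,3^{-n}$ and $\|\sigma\|_*<\infty$, there is a function $\xi$ vanishing on $N$ such that $\xi\lambda$ has the $\mathcal T$-marginals of $\sigma$ and $\|\xi\|_\infty\le2\cdot3^n\|\sigma\|_*$.

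*Proof.* Put $\sigma^0=\sigma$ and $\sigma^{j+1}=1_N(\Pi\sigma^j)\lambda$. Then $\|\sigma^j\|_*\le2^{-j}\|\sigma\|_*$, and $1_{N^c}(\Pi\sigma^j)\lambda$ has the marginals of $\sigma^j-\sigma^{j+1}$. Take $\xi=1_{N^c}\sum_j\Pi\sigma^j$. □

For the rest of this section let $c<\infty$. Put $\psi(u)=\varphi(u)-cu$, $g(s)=\Gamma(c-s)$ for $s>0$, and $g(0)=\infty$. Both functions are nonincreasing, and

$$(7)\qquad J_\varphi(P|R)=c+\int\psi\Big(\frac{dP}{dR}\Big)dR .$$

With $q=dQ/dR$ we shall use the assumption

A) $R\ll Q$, and $\int\varphi(\theta q)\,dR<\infty$ for some $\theta\in(0,1)$.

Admissible pairs satisfy A). The method of the next proof comes from utility maximization; cf. Kramkov and Schachermayer [9] and [11], Lemma 2.9.

**Proposition 5.** Assume $c<\infty$ and A). Let $H$ be a convex cone of $Q$-integrable, $Q$-a.s. nonnegative functions with $1\in H$. Suppose that each $L^1(Q)$-bounded sequence in $H$ has a subsequence whose arithmetic means converge $Q$-a.s. to an element of $H$. Then there is an $f\in H$ with $f>0\ [R]$ such that $p=g(f)$ satisfies

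$$(8)\qquad \int ep\,dR\le\int e\,dQ\quad\text{for all }e\in H,\qquad\int fp\,dR=\int f\,dQ .$$

*Proof.* The function $G(s)=\sup_{u\ge0}(-\psi(u)-su)$ is convex, nonincreasing and lower semicontinuous on $[0,\infty)$. On $(0,\infty)$ it is finite with $G'=-g$. We minimize on $H$ the convex functional

$$\begin{aligned}D(e)&=\int e\,dQ+\int G(e)\,dR\\&=\int e\,d(Q-\theta qR)+\int\big(G(e)+\theta qe+\psi(\theta q)\big)dR-\int\psi(\theta q)\,dR .\end{aligned}$$

Here $Q-\theta qR\ge(1-\theta)Q$, the second integrand is nonnegative, and the last integral is finite. Since $D(1)<\infty$, a minimizing sequence is bounded in $L^1(Q)$. The assumption on $H$, convexity and Fatou's lemma give a minimizer $f\in H$, and $G(f)\in L^1(R)$.

For $e\in H$ the nonnegative quotients $(G(f)-G(f+te))/t$ increase to $e\,g(f)$ as $t\downarrow0$. So $D(f+te)\ge D(f)$ implies the inequality in (8). The choice $e=1$ shows that $f>0\ [R]$.

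For $\varepsilon>0$ and $0<t\le1$ the quotients $(G((1-t)f+t\varepsilon)-G(f))/t$ are at most $G(\varepsilon)-G(f)\in L^1(R)$, and they decrease to $p(f-\varepsilon)$ as $t\downarrow0$. Therefore

$$0\le\varepsilon-\int f\,dQ+\int p(f-\varepsilon)\,dR .$$

Letting $\varepsilon\to0$ gives the equality in (8). □

We shall verify the assumption on $H$ by Komlós' theorem [8]: an $L^1$-bounded sequence has a subsequence such that the arithmetic means of all further subsequences converge a.s. to one integrable function. The theorem can thus be applied to finitely many sequences simultaneously.

**Lemma 6.** Let $c<\infty$ and $J_\varphi(Q|R)<\infty$. Let $f\in F$ satisfy $f>0\ [R]$ and $f\ge0\ [P]$ for all $P\in M$. If $P^*=g(f)R+\nu\in M$, where $\nu\ge0$ is concentrated on $\{f=0\}$, then the projections on $M$ are exactly the $P\in M$ with $dP/dR=g(f)\ [R]$.

*Proof.* Put $p=g(f)$, and let $P\in M$ have $dP/dR=\tilde p$. By (3), $\psi(\tilde p)+f\tilde p\ge\psi(p)+fp$, with equality only where $\tilde p=p$. Moreover

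$$\int f\tilde p\,dR\le\int f\,dP=\int f\,dP^*=\int fp\,dR .$$

By (7), $J_\varphi(P|R)\ge J_\varphi(P^*|R)$. The choice $P=Q$ shows that the right side is finite, so equality holds iff $\tilde p=p\ [R]$. □

## 3. Minimum discrimination with given marginals

We first treat decomposable systems with $c<\infty$. We then show in which two ways the result fails otherwise, and finally consider product measures $R$.

### 3.1 The decomposable case

Here all potentials can be given the same sign. No cancellation between them is then possible, and this yields their integrability.

**Theorem 7.** Let $c<\infty$, let $\mathcal T$ be decomposable and assume A).

a) A projection of $R$ on $M$ exists. There are $0\le f_T\in L^1(Q_T)$, with $f=\sum_Tf_T>0\ [R]$, such that $P\in M$ is a projection iff

$$\frac{dP}{dR}=\Gamma\Big(c-\sum_Tf_T\Big)\quad[R].$$

b) If in addition $Q\ll R$ and $R$ is equivalent to a product probability measure, the projection on $M$ is unique, belongs to $M(R)$ and satisfies (4).

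*Proof.* a) Let $H=\{\sum_Te_T;\ 0\le e_T\in L^1(Q_T)\}$. A bound on the integral of a sum bounds the integral of each summand. So by Komlós' theorem Proposition 5 applies, and gives $f=\sum f_T$ and $p=g(f)$.

With $e=1_B(x_T)$, (8) shows that $\sigma=Q-pR$ has nonnegative $\mathcal T$-marginals. Let $\nu$ be as in Lemma 1. Then $P^*=pR+\nu\in M$, and by (8)

$$\int f\,d\nu=\sum_T\int f_T\,d\sigma_T=\int f\,dQ-\int fp\,dR=0 .$$

Hence $\nu$ is concentrated on $\{f=0\}$. Since $\psi(q)\le\psi(\theta q)$, we have $J_\varphi(Q|R)<\infty$, and Lemma 6 applies.

b) Now Lemma 1 allows us to take $\nu\ll R$. As $R\{f=0\}=0$, it follows that $\nu=0$. So $\int p\,dR=1$, and each projection equals $pR$. Condition (4) holds with $c-f$. □

### 3.2 Potentials which are not integrable

**Theorem 8.** Suppose that $c=\infty$ or that $\mathcal T$ is not decomposable. Then there is an admissible pair on $X=\mathbb Z^n$, with $M=M(R)$, whose projection $P^*$ exists and satisfies $\varphi'(dP^*/dR)\in L^1(P^*)$, but does not satisfy (4).

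*Proof.* If $c=\infty$, let $h(x)=x_1+\dots+x_n$ and $\ell=1$. Otherwise let $h=-A$, with $A$ from Lemma 2, and $\ell=2$. In both cases $h\ne0$ is a homogeneous polynomial of degree $\ell$ whose monomials are functions of single $x_T$. It is invariant under the full subspace $K=\{h=0\}$, and hence bounded on the set $C$ of Lemma 3.

1\) *The density.* Choose $\eta>0$ with $[\varphi'(1)-3\eta,\varphi'(1)+3\eta]\subset(c_0,c)$. Multiply $h$ by a positive constant so that $|h|\le\eta$ on $C$. For $\gamma\in I=[\varphi'(1)-2\eta,\varphi'(1)+2\eta]$ we have $\gamma+h<c$ everywhere, so $p_\gamma=\Gamma(\gamma+h)$ is defined on $\mathbb Z^n$.

There are constants $a,b,\alpha>0$ such that the following holds on $C$: $a\le p_\gamma\le b$ for all $\gamma\in I$, $p_\gamma\le1-\alpha$ at the left endpoint of $I$, and $p_\gamma\ge1+\alpha$ at the right endpoint.

2\) *The measures.* Let $\mu\{x\}=(2+|x|)^{-n-\ell}/\ln(2+|x|)$. Since $|h(x)|\ge\text{const}\,|x|^\ell$ on an open cone,

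$$(9)\qquad \mu\{|x|>t\}=o(t^{-\ell}),\qquad\int|h|\,d\mu=\infty .$$

By Lemma 3 a), the finite measure $R^0=1_C\mu+\sum_T\mu\circ s_T^{-1}$ has support exactly $C$ and satisfies $R^0_T\ge\mu_T$ and $R^0\{|x|>t\}=o(t^{-\ell})$.

For $z\notin C$ put $W_z=(1+|h(z)|)(1+\max_{\gamma\in I}p_\gamma(z))$. Choose $w_z>0$ so small that

$$(10)\qquad w_zW_z\le\mu\{z\},\qquad\sum_{z\notin C}w_zW_z<\alpha R^0(C),\qquad\sum_{z\notin C}w_zW_z|\rho_z|\le\frac a2R^0 .$$

The last requirement can be met because each $\rho_z$ has finite support in $C$.

Let $R=R^0+\sum_{z\notin C}w_z\delta_z$. By (10), $\int(p_\gamma-1)\,dR$ is continuous in $\gamma$ and changes sign on $I$. Fix a zero $\gamma$ and put

$$p=p_\gamma,\qquad P^*=pR,\qquad Q=1_CP^*+1_{C^c}R+\sum_{z\notin C}w_z(p(z)-1)\rho_z .$$

Then $Q$ and $P^*$ have the same $\mathcal T$-marginals. The density $dQ/dR$ equals $1$ outside $C$ and lies in $[a/2,b+a/2]$ on $C$. Divide $R,P^*,Q$ by their common mass. As $R$ charges every point, $(R,Q)$ is admissible and $M=M(R)$. By (10),

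$$P^*\{|x|>t\}=o(t^{-\ell}),\qquad\gamma+h\in L^1(P^*),$$

and $\gamma+h=\varphi'(p)$ on $\{p>0\}$.

3\) *$P^*$ is the projection.* Let $P\in M$ and $B_t=\{|x|\le t\}$. The one-dimensional marginals of $P$ and $P^*$ agree, so $P(B_t^c)\le nP^*(B_t^c)=o(t^{-\ell})$. Let $h_t$ arise from $\gamma+h$ by cutting off each coordinate at $\pm t$. Then $h_t\in F$ and $\|h_t\|_\infty=O(t^\ell)$, whence

$$\int_{B_t}(\gamma+h)\,d(P-P^*)=-\int_{B_t^c}h_t\,d(P-P^*)\to0 .$$

Integrating (3) over $B_t$ gives $\int_{B_t}\varphi(dP/dR)\,dR\ge\int_{B_t}\varphi(p)\,dR+o(1)$. Since $\varphi$ has an affine minorant, we may pass to the limit and obtain $J_\varphi(P|R)\ge J_\varphi(P^*|R)$.

4\) *Condition (4) fails.* Suppose that $p=\Gamma(f)$ with $f=\sum f_T\in F$. On $C$ we have $p>0$ and hence $f=\gamma+h$. By Lemma 3 b) this holds everywhere. But $Q_T\ge\text{const}\,\mu_T$, so $\int|f|\,d\mu\le\sum_T\int|f_T|\,d\mu_T<\infty$, contrary to (9). □

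We can now prove (5).

**Theorem 9.** For $\varphi$ and $\mathcal T$ as in Section 1 the following are equivalent:

a) For every admissible pair there is a $P^*\in M(R)$ satisfying (4).

b) Whenever an admissible pair has a projection on $M(R)$, this projection satisfies (4).

c) $\varphi'(\infty)<\infty$ and $\mathcal T$ is decomposable.

*Proof.* For an admissible pair $J_\varphi(Q|R)<\infty$, so by strict convexity there is at most one projection on $M(R)$. As (4) is sufficient, a) implies b). By Theorem 8, b) implies c). By Theorem 7 b), c) implies a). □

### 3.3 Singular projections

**Theorem 10.** Let $c<\infty$, let $\mathcal T$ not be decomposable, and let $0<\varepsilon<1$.

a) There is an admissible pair on $[-1,1]^n$, with $R$ equivalent to Lebesgue measure, such that projections on $M$ exist, each of them has $P_s(X)\ge1-\varepsilon$, and no projection on $M(R)$ exists.

b) Suppose also that $c_0=-\infty$ and that $c-\varphi'(u)=O(u^{-\beta})$ as $u\to\infty$, for some $\beta>0$. Let $A$ be as in Lemma 2 and let $d\cdot\operatorname{rank}A>2/\beta$. Then the same conclusions hold for an admissible pair with $X_i=[-1,1]^d$ in which $R$ is the uniform distribution.

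*Proof.* In a) put $d=1$. Let $\lambda$ be uniform on $X=([-1,1]^d)^n$, and write

$$h(x)=\sum_{l=1}^dA(x_{1l},\dots,x_{nl})=\|Lx\|_2^2,$$

where $L$ maps $\mathbb R^{nd}$ linearly onto $\mathbb R^r$ and $r=d\cdot\operatorname{rank}A$. The kernel $Z$ of $L$ projects onto each $(\mathbb R^d)^T$. Hence $L$ maps $\{x_T=0\}$ onto $\mathbb R^r$. Under $\lambda$, the conditional law of $Lx$ given $x_T$ therefore has a density bounded uniformly in $x_T$. For $N_\eta=\{h\le\eta\}$ and $\eta\to0$ we get

$$(11)\qquad \|1_{N_\eta}\lambda\|_*\to0,\qquad\text{and}\qquad\|1_{N_\eta}h^{-1/\beta}\lambda\|_*\to0\ \text{ if }r>2/\beta .$$

1\) *The absolutely continuous part.* We find $\tau>0$ and a function $0<w\le1$ such that $p=g(\tau h)$ and $v=pw$, considered outside the null set $Z$, satisfy

$$(12)\qquad \inf p>0,\qquad\inf v>0,\qquad\|1_{N_\eta}v\lambda\|_*\to0,\qquad\int v\,d\lambda\le\varepsilon\int w\,d\lambda .$$

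In a) choose $\tau$ with $g(\tau\max h)=\varepsilon/4$. Then $B=\{p\le\varepsilon/2\}$ has positive measure. Put $w=1$ on $B$ and $w=\varepsilon\lambda(B)/(2p)$ elsewhere. Then $v$ is bounded away from $0$ and $\infty$, and $\int v\,d\lambda\le\varepsilon\lambda(B)$. This gives (12).

In b) put $w=1$. Now $g>0$, $g(\infty)=0$, and $g(s)=O(s^{-1/\beta})$ as $s\to0$. So (12) holds for large $\tau$, by (11) and dominated convergence.

In both cases $v\le p\le g(\tau\eta)$ outside $N_\eta$. Hence $v$ and $w=v/p$ are bounded away from $0$ and $\infty$ there.

2\) *The singular part.* Let $\nu\ge0$ have mass $\int(w-v)\,d\lambda$ and a continuous density on $Z$, with compact support in the interior of $X$. Put

$$R=w\lambda,\qquad P^*=v\lambda+\nu=pR+\nu .$$

Since $Z\to(\mathbb R^d)^T$ is onto, each $\nu_T$ has a continuous Lebesgue density with compact support. Convolve $\nu$ with the uniform distribution on $[-\delta,\delta]^{nd}$. For small $\delta$ the result is a measure $y_\delta\lambda$ on $X$ with bounded $y_\delta$, and $\|\nu-y_\delta\lambda\|_*\to0$ as $\delta\to0$.

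3\) *The measure $Q$.* Let

$$\sigma=\nu-y_\delta\lambda+1_{N_\eta}(v+y_\delta-w)\lambda .$$

Choosing first $\delta$ and then $\eta$, we make $\|\sigma\|_*$ and $\|1_{N_\eta}\lambda\|_*$ so small that Lemma 4, with $N=N_\eta$, gives $\xi$ with $|\xi|\le\frac12\inf v$. Then

$$Q=\big(1_{N_\eta}w+1_{N_\eta^c}(v+y_\delta+\xi)\big)\lambda=P^*-\sigma+\xi\lambda$$

has the $\mathcal T$-marginals of $P^*$, and $dQ/dR$ is bounded away from $0$ and $\infty$. From now on all measures are divided by $R(X)$. The pair $(R,Q)$ is admissible. By Lemma 6 with $f=\tau h$, the projections on $M$ are the $P\in M$ with $dP/dR=p$, and $P^*$ is one of them. By (12) their singular mass is at least $1-\varepsilon$.

4\) *The infimum on $M(R)$.* The measures

$$P^\delta=\big(v+y_\delta+\Pi(\nu-y_\delta\lambda)\big)\lambda$$

have the marginals of $P^*$. Since $\inf v>0$, they satisfy $dP^\delta/dR\ge\theta_\delta p$ with constants $1\ge\theta_\delta\to1$ as $\delta\to0$. So $P^\delta\in M(R)$ for small $\delta$. As $\psi$ is convex and decreasing,

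$$J_\varphi(P^\delta|R)\le c+\int\psi(\theta_\delta p)\,dR\le J_\varphi(P^*|R)+(1-\theta_\delta)\,|\psi'(\theta_\delta\inf p)| .$$

Thus the infima on $M(R)$ and on $M$ coincide. A projection on $M(R)$ would be a projection on $M$, which is impossible by 3). □

**Remark 1.** For $c=\infty$ every admissible pair has a projection on $M(R)$, by uniform integrability and weak compactness (cf. Liese [12]). By Theorems 7 and 10, a projection on $M(R)$ therefore exists for all admissible pairs iff $c=\infty$ *or* $\mathcal T$ is decomposable.

### 3.4 Product measures and slowly converging slopes

Theorem 10 b) does not extend to all $\varphi$ with $c<\infty$ and $c_0=-\infty$. To see this we use the hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan in the following form.

(13) For $\eta>0$ there is a number $\operatorname{rem}(\eta)>0$, depending only on $\eta$ and $\mathcal T$, with this property. Let $R$ be a product probability measure, let $E_T\subset X_T$ be measurable, and let $E=\bigcap_T\{x_T\in E_T\}$ satisfy $R(E)\le\operatorname{rem}(\eta)$. Then $E\subset\bigcup_T\{x_T\in B_T\}$ for measurable sets $B_T$ with $R_T(B_T)\le\eta$.

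Tao [17], Theorem 1.13, states this for uniform distributions on finite sets and for sets $T$ of equal size. The general form follows, with changed constants, in four steps.

- The sizes are made equal by adding one-point factors.
- For positive rational weights, split the points into equally likely copies. Put a point of $X_T$ into $B_T$ if at least a fraction $1/k$ of its copies is removed.
- Arbitrary weights on finite sets follow by approximation, since there are only finitely many choices of the $B_T$.
- In general, approximate the $E_T$ by sets from a product of finite algebras, and add the symmetric differences to the $B_T$.

Put $\eta_j=j^{-1}(2j^2)^{-k}$, and fix a strictly increasing sequence $u_j\to\infty$ with $u_j\ge1/\operatorname{rem}(\eta_j)$. It depends only on $\mathcal T$.

**Theorem 11.** Let $\mathcal T$ be arbitrary, let $c<\infty$, and suppose that

$$(14)\qquad c-\varphi'(u_j)\ge k/j\quad\text{for infinitely many }j .$$

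If $(R,Q)$ is admissible and $R$ is a product measure, then the projection on $M$ exists, is unique, belongs to $M(R)$ and satisfies (4).

*Proof.* Let $H=\{e\in F;\ e\ge0\ [R]\}$. The norms of $L^1(Q)$ and $L^1(R)$ are equivalent. By (6) with $\lambda=R$, each $e\in F$ is a fixed linear combination of the functions $E_R(e|x_V)$, $V\in\mathcal S$. Komlós' theorem, applied to these functions, shows that $H$ satisfies the assumption of Proposition 5. Let $f=\sum f_T$ and $p=g(f)$ be as in that proposition. The functional

$$\Lambda(e)=\int e\,dQ-\int ep\,dR$$

is nonnegative on $H$, and $\Lambda(f)=0$. In particular $(pR)_T\le Q_T$. We show that $\Lambda(1)=0$.

Let $j$ satisfy (14). Then $g(k/j)\ge u_j$, and $\int p\,dR\le1$ gives

$$R\{f<k/j\}\le1/u_j\le\operatorname{rem}(\eta_j).$$

Consider the at most $(2j^2)^k$ integer vectors $(l_T)$ with $-j^2\le l_T<j^2$ and $\sum l_T\le0$. The corresponding sets $\bigcap_T\{l_T\le jf_T<l_T+1\}$ lie in $\{f<k/j\}$. They cover all points at which $f<1/j$ and $\max_T|f_T|<j$. Applying (13) to each of them and taking unions, we obtain sets $B_T$ with

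$$\{f<1/j\}\subset\bigcup_T\{x_T\in B_T\},\qquad R_T(B_T)\le\frac1j+R_T\{|f_T|\ge j\}.$$

Hence $jf-1+\sum_T1_{B_T}(x_T)\in H$, and therefore

$$0\le\Lambda(1)\le\sum_T\Lambda(1_{B_T})\le\sum_TQ_T(B_T).$$

The right side tends to $0$ along the indices in (14). So $\Lambda(1)=0$ and $pR\in M(R)$.

It remains to check that $f\ge0\ [P]$ for all $P\in M$. The set $\{f<0\}$ is the countable union of the $R$-null sets $\bigcap_T\{f_T<t_T\}$ with rational $t_T$ and $\sum t_T\le0$. By (13) and $P_T=Q_T\le\text{const}\,R_T$, each of them is $P$-null. Now Lemma 6 with $\nu=0$ completes the proof. □

Condition (14) can be met with $c_0=-\infty$ and $c=0$: take a continuous, strictly increasing $\varphi'$ with $\varphi'(0+)=-\infty$ and $\varphi'(u_j)=-k/j$.

## 4. Remarks and examples

1\) The following distances have $c<\infty$ and $c_0=-\infty$. For decomposable $\mathcal T$ and admissible $(R,Q)$ the projection has the density shown, where $f=\sum f_T$ with $0\le f_T\in L^1(Q_T)$. For every other system Theorem 10 b) applies with the given $\beta$.

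| distance | $\varphi(u)$ | $dP^*/dR$ | $\beta$ |
|---|---|---|---|
| reversed Kullback-Leibler | $-\ln u$ | $1/f$ | $1$ |
| Hellinger | $(1-\sqrt u)^2$ | $1/f^2$ | $1/2$ |
| Jensen-Shannon | $u\ln u-(1+u)\ln\frac{1+u}2$ | $1/(e^f-1)$ | $1$ |
| negative powers, $\alpha>0$ | $u^{-\alpha}-1$ | $(\alpha/f)^{1/(1+\alpha)}$ | $1+\alpha$ |

2\) Let the pairwise marginals along a cycle of length $m\ge3$ be prescribed. Then $\operatorname{rank}A=m-2$, and real variables suffice in Theorem 10 b) as soon as $m>2+2/\beta$. So, for suitable admissible $Q$, the projections of the uniform distribution on $[-1,1]^m$ have a singular part if $m\ge5$ for the reversed Kullback-Leibler distance, and if $m\ge7$ for the Hellinger distance. For $\varphi(u)=u^{-\alpha}-1$ with $\alpha>1$ this occurs already in the three-dimensional cube. If one marginal of the cycle is omitted, the singular part disappears by Theorem 7 b).

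3\) Theorem 7 a) needs no relation between $R$ and product measures. For $c=0$ the divergence $J_\varphi$ equals the functional $I_\varphi$ of [14]. For decomposable systems we thus obtain, under A), a criterion for projections on all of $M$; the difficulty of finding one is noted in [14], Remark 3 c).

In Theorem 7 b), equivalence to a product measure cannot be weakened to absolute continuity. Let $R$ be uniform on the cells $11,12,21$ of a $2\times2$ table, let $Q$ give them the masses $\frac17,\frac37,\frac37$, and prescribe both one-dimensional marginals. Then $M(R)=\{Q\}$. For $\varphi=-\ln$, the derivative of the divergence at $Q$ in the direction $\delta_{11}+\delta_{22}-\delta_{12}-\delta_{21}$ is $-\frac73+\frac79+\frac79<0$. So the projection on $M$ charges the cell $22$.

4\) For $\varphi=-\ln$ the function $f$ of Theorem 7 satisfies $\sum_T\int f_T\,dQ_T=1$. It is the numeraire e-variable of [11] for testing $M$ against $R$, and $f^{-1}R$ is the reverse information projection defined there. Theorems 7 and 10 show that this projection has total mass one for all admissible pairs exactly when $\mathcal T$ is decomposable.

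5\) Theorem 9 and Remark 1 leave no case open for the class of all admissible pairs. If $R$ is restricted to product measures and $\mathcal T$ is not decomposable, there remains a gap between the polynomial rates of Theorem 10 b) and the extremely slow rates in (14). We have not determined the rate at which singular projections cease to exist.

## References

[1] Agler, J., Helton, J. W., McCullough, S., Rodman, L.: Positive semidefinite matrices with a given sparsity pattern. Linear Algebra Appl. 107, 101-149 (1988).

[2] Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. J. ACM 30, 479-513 (1983).

[3] Borwein, J. M., Lewis, A. S.: Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. SIAM J. Optim. 3, 248-267 (1993).

[4] Cattiaux, P., Gamboa, F.: Large deviations and variational theorems for marginal problems. Bernoulli 5, 81-108 (1999).

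[5] Csiszár, I.: I-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3, 146-158 (1975).

[6] Gladkov, N. A., Kolesnikov, A. V., Zimin, A. P.: The multistochastic Monge-Kantorovich problem. J. Math. Anal. Appl. 506, 125666 (2022).

[7] Kellerer, H. G.: Verteilungsfunktionen mit gegebenen Marginalverteilungen. Z. Wahrscheinlichkeitstheorie verw. Gebiete 3, 247-270 (1964).

[8] Komlós, J.: A generalization of a problem of Steinhaus. Acta Math. Acad. Sci. Hungar. 18, 217-229 (1967).

[9] Kramkov, D., Schachermayer, W.: The asymptotic elasticity of utility functions and optimal investment in incomplete markets. Ann. Appl. Probab. 9, 904-950 (1999).

[10] Kullback, S.: Information Theory and Statistics. Wiley, New York (1959).

[11] Larsson, M., Ramdas, A., Ruf, J.: The numeraire e-variable and reverse information projection. arXiv:2402.18810.

[12] Liese, F.: On the existence of f-projections. Colloq. Math. Soc. J. Bolyai 16, 431-446 (1977).

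[13] Nutz, M.: Introduction to Entropic Optimal Transport. Lecture notes, Columbia University (2021).

[14] Rüschendorf, L.: On the minimum discrimination information theorem. Statistics & Decisions, Suppl. Issue 1, 263-283 (1984).

[15] Rüschendorf, L., Thomsen, W.: Note on the Schrödinger equation and I-projections. Statist. Probab. Lett. 17, 369-375 (1993).

[16] Rüschendorf, L., Thomsen, W.: Closedness of sum spaces and the generalized Schrödinger problem. Theory Probab. Appl. 42, 483-494 (1998).

[17] Tao, T.: A variant of the hypergraph removal lemma. J. Combin. Theory Ser. A 113, 1257-1280 (2006).

[18] Terjék, D., González-Sánchez, D.: Optimal transport with f-divergence regularization and generalized Sinkhorn algorithm. Proc. AISTATS, PMLR 151 (2022).

[19] Vorob'ev, N. N.: Consistent families of measures and their extensions. Theory Probab. Appl. 7, 147-163 (1962).
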